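# An Analyticity Criterion for Constrained Occupation Times of Nondegenerate Diffusions, with Barriers of Polylogarithmic Degree for Regular Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a diffusion spends at least $K$ units of time in a compact target before a horizon $H$ and before leaving a bounded open safe set. For Lipschitz coefficients and nondegenerate noise, in any dimension, this probability is real-analytic in $(H,K)$, $0<K<H$, unless $K/H$ is a constant weak limit of magnified copies of the target's indicator. The criterion is exact for analyticity that is uniform over initial states and short horizons. Semialgebraic targets have no exceptional ratios. Under the parabolic Hörmander condition, with smooth coefficients and semialgebraic sets, the probability is Gevrey smooth but need not be analytic. For nondegenerate polynomial systems whose sets are defined by polynomial inequalities with independent active gradients, rational barrier certificates of degree $\log^{2+o(1)}(1/\varepsilon)$ enclose the probability in an interval of length $\varepsilon$. The exponent 2 cannot be lowered, even for scalar Brownian motion.

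## I. Introduction

Many requirements on a noisy system concern how long it stays somewhere. A drone that recharges above a pad in gusty air must collect enough charging time before a deadline, possibly over many short visits, and without a collision. Xue and Ong [1] formalized such tasks through the *constrained occupation time* and gave three sufficient barrier conditions for bounding the probability of success. They left open how conservative these conditions are and how to choose their parameters.

This leads to a basic question: how large must a certificate be to determine that probability within $\varepsilon$? The answer depends on the regularity of the occupation-time law. That regularity is far from evident. The accumulated time receives no noise of its own, and its rate is a discontinuous function of the state, so Hörmander's theorem does not apply to it.

We determine this regularity and use it to bound the size of certificates.

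- **Analyticity criterion (Theorem 1).** For nondegenerate noise and any compact target, each ratio $\theta\in(0,1)$ falls into exactly one of two cases. Either the laws of the fraction of time spent in the target are uniformly analytic near $\theta$, or some sequence of them converges to the point mass at $\theta$. The geometry of the target alone decides which.
- **Degenerate noise (Theorem 2).** For smooth systems satisfying the parabolic Hörmander condition, and semialgebraic sets, the law has a Gevrey density on $(0,H)$. This covers position targets for vehicles whose noise acts only on the velocity.
- **Near-optimal certificates (Theorems 3 and 4).** For nondegenerate polynomial systems with regular constraints, rational barriers with an explicit denominator achieve gap $\varepsilon$ at degree $\log^{2+o(1)}(1/\varepsilon)$. In a scalar example, every rational upper barrier with that accuracy has degree at least $c\log^2(1/\varepsilon)$.

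### Related Work

**Barrier Certificates.** Stochastic barriers [3] were adapted to occupation times in [1], [2]. For uniformly elliptic systems, Xue proved converse theorems for reach-avoid [4] and finite-horizon safety [5]: under a strict margin, a polynomial certificate of some finite degree exists. Complete certificates for almost-sure temporal specifications appear in [6], where occupation times are listed as future work. For exit locations, convergence of the moment-SOS hierarchy is proved in [7], with algebraic rates in [8].

**Occupation-Time Laws.** The transform method goes back to Kac [9]. Watanabe, Yano and Yano [10] proved that the time a general scalar diffusion spends on a half-line has a continuous density. See [12] for absolute continuity in one dimension and [11] for smoothness in special cases. In higher dimensions, endpoint asymptotics are known for Brownian motion in cones [13]. We know of no general interior smoothness theorem there.

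**Differences from Earlier Work.** Our regularity results hold in every dimension, allow killing and nonreversible drift, and use no explicit formula for the law. Our converse theorem treats a cumulative specification and has a nearly sharp degree bound.

Several tools are borrowed. Lemma 2 is a weighted multidimensional relative of Wei's estimate for $-\partial_y^2+iu(y)$ [14]. The contour deformation is in the spirit of [15]. Theorem 3 uses Angenent's parameter trick in the localized form of [16], a time shift as in [5], and geometrically clustered poles as in Newman [17]. Theorem 4 uses Newman's logarithmic integral.

**Organization.** Section II fixes the setting and Section III states the results. Section IV gives examples and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries

**Notations.** $|Q|$ is Lebesgue measure and $\|\cdot\|_r$ is the $L^r$ norm. Function spaces are complex. The positive constants $c,C$ may change from line to line.

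### A. Problem Statement

Consider
$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t$$
in $\mathbb R^n$, with $f,\sigma$ locally Lipschitz. The safe set $\mathcal X$ is bounded and open, $\tau$ is its exit time, and the target $\mathcal T\subset\mathcal X$ is compact. The coefficients may be modified freely outside $\overline{\mathcal X}$. Put
$$O_t=\int_0^{t\wedge\tau}1_{\mathcal T}(X_s)\,ds,\qquad I_t=t-O_t,$$
$$V(x,k,l)=\mathbb P_x(O_{k+l}\ge k)=\mathbb P_x(I_{k+l}\le l).$$
Thus $k$ is the service time still required and $l$ is the time that may be spent elsewhere. The function $V$ is nonincreasing in $k$ and nondecreasing in $l$. We set $V=0$ for $x\notin\mathcal X$.

**Problem 1.** For $0<K<H$, determine the regularity of $\mathbb P_x(O_H\ge K)=V(x,K,H-K)$, and the degree of the barriers needed to bound it within $\varepsilon$.

### B. Generator and Elliptic Estimates

The generator is $\mathcal L=\operatorname{Tr}(a\nabla^2)+f\cdot\nabla$, where $a=\frac12\sigma\sigma^\top$. For $z\in\mathbb C^2$ and $\operatorname{Re}p,\operatorname{Re}q>0$, define
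$$m_z=z_11_{\mathcal T}+z_21_{\mathbb R^n\setminus\mathcal T},\qquad R(p,q)h(x)=\mathbb E_x\int_0^\tau e^{-pO_t-qI_t}h(X_t)\,dt .$$

**Assumption 1.** The matrix $a$ is positive definite on $\overline{\mathcal X}$.

Under this assumption we extend the coefficients to be bounded, Lipschitz and uniformly elliptic on $\mathbb R^n$. Then $\mathcal L$ can be written in divergence form with bounded drift. Let $A$ be $\omega-\mathcal L$, possibly plus real bounded terms of order at most one. For a large fixed $\omega\ge1$, the following facts are standard [18]–[20]. Their constants depend only on $n$ and the bounds on the coefficients, and not on $\mathcal X$.

- **(E1)** $A:H_0^1(\mathcal X)\to H^{-1}(\mathcal X)$ is bounded, and $\operatorname{Re}\langle Au,u\rangle\ge c\|u\|_{H^1}^2$.
- **(E2)** By the Gaussian heat kernel bound, $A^{-1}:L^r\to L^{r'}$ is bounded for $2\le r\le r'\le\infty$ with $1/r-1/r'\le1/n$.
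- **(E3)** For bounded $h$ and $\operatorname{Re}z_j\ge0$, the function $R(\omega+z_1,\omega+z_2)h$ is the $H_0^1$ solution of $(\omega-\mathcal L+m_z)u=h$.

If $u\in H_0^1$ solves $(A+m_z)u=h$ with $h$ bounded, then $n$ applications of (E2) to $u=A^{-1}(h-m_zu)$ give
$$\|u\|_\infty\le C(1+|z|)^n(\|u\|_2+\|h\|_2+\|h\|_\infty).\tag{1}$$
Such a $u$ lies in $W^{2,r}_{\rm loc}(\mathcal X)$ for every finite $r$, and so is continuous.

### C. Mixing Densities

**Definition 1.** A number $\theta\in(0,1)$ is a *mixing density* of $\mathcal T$ if there are $x_j\in\mathbb R^n$ and $r_j\downarrow0$ such that $1_{\mathcal T}(x_j+r_j\,\cdot)\to\theta$ weak-* in $L^\infty(\mathbb R^n)$. The set of mixing densities is $\Theta(\mathcal T)$.

**Definition 2.** The boundary $\partial\mathcal T$ is *porous* if, for some $c,r_0>0$, every cube of side $r\le r_0$ contains a ball of radius $cr$ that misses $\partial\mathcal T$.

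Porosity forces every weak limit of magnified copies to equal $0$ or $1$ on some ball. It therefore implies $\Theta(\mathcal T)=\emptyset$.

Lipschitz domains have porous boundary, and so do all semialgebraic sets. Indeed, the $\rho$-neighbourhood of the zero set of a nonzero polynomial has volume at most $C\rho r^{n-1}$ in any ball of radius $r\ge\rho$ [22].

## III. Regularity and Certification of Constrained Occupation Probabilities

The results rest on three lemmas.

**Lemma 1 (Double Transform).** For $\operatorname{Re}p,\operatorname{Re}q>0$,
$$\int_0^\infty\!\!\int_0^\infty e^{-pk-ql}V(x,k,l)\,dl\,dk=\frac1q\,R(p,q)1_{\mathcal T}(x).$$

*Proof.* Let $\tau_k=\inf\{t:O_t\ge k\}$. Then $O_{k+l}\ge k$ exactly when $\tau_k<\infty$ and $I_{\tau_k}\le l$. Integrating in $l$ leaves $q^{-1}\mathbb E_x\int_0^{O_\infty}e^{-pk-qI_{\tau_k}}dk$. Substitute $k=O_t$. ∎

The next lemma is the key estimate. It controls imaginary potentials that have opposite signs inside and outside the target.

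**Lemma 2 (Sign-Changing Resolvent Estimate).** Let Assumption 1 hold. Consider either of the following cases:

- (a) $\theta\in(0,1)\setminus\Theta(\mathcal T)$, and $\xi\in\mathbb R^2$ satisfies $\theta\xi_1+(1-\theta)\xi_2=0$;
- (b) $\partial\mathcal T$ is porous, and $\xi\in\mathbb R^2$ is arbitrary.

There is $c_0\in(0,\frac14]$, independent of $\xi$ and $\mathcal X$, such that $A'+m_z:H_0^1\to H^{-1}$ has an inverse of norm at most $1/c_0$ whenever
$$\|A'-A\|\le c_0,\qquad |z_j-i\xi_j|\le c_0(1+|\xi_j|)\quad(j=1,2).$$

*Proof.* See Appendix A. ∎

For these $z$ we also have $|\omega+z_2|\ge\frac14$.

**Lemma 3 (Contour Deformation).** Let $\Psi$ be a finite complex measure on $\mathbb R^2$. Let $\Gamma:[0,1]\times\mathbb R^2\to\mathbb C^2$ be locally Lipschitz, with polynomially bounded derivatives, and suppose that
$$\Gamma_0(\xi)=i\xi,\qquad|\Gamma_t(\xi)-i\xi|\le1+|\xi|/4.$$
Let $G$ be holomorphic near the image of $\Gamma$ and polynomially bounded on it, with $G(i\xi)=\int e^{-i\xi\cdot w}\Psi(dw)$. Then $\Psi$ has density
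$$w\mapsto(2\pi i)^{-2}\int_{\Gamma_1}e^{z\cdot w}G(z)\,dz_1\wedge dz_2$$
on any open set where this integral converges absolutely and locally uniformly.

*Proof.* Insert the factor $e^{\epsilon(z_1^2+z_2^2)}$. On the image of $\Gamma$ its modulus is at most $e^{\epsilon(C-|\xi|^2/4)}$. A holomorphic 2-form on an open subset of $\mathbb C^2$ is closed, so Stokes' theorem equates the integrals over $\Gamma_0$ and $\Gamma_1$. The first is a Gaussian mollification of $\Psi$. Let $\epsilon\downarrow0$. ∎

When Lemma 3 is applied to $e^{-\omega(k+l)}V(x,k,l)$, monotonicity of $V$ makes the formula valid at every point of the open set.

### A. Analyticity for Nondegenerate Noise

**Intuition for Theorem 1.** A singularity along the ray $K=\theta H$ requires paths that collect service time at the nearly deterministic rate $\theta$. Nondegenerate noise permits this only by averaging over a fine mixture of the target and its complement. In the transform, a complex rotation handles every frequency direction except $\theta\xi_1+(1-\theta)\xi_2=0$. Lemma 2 handles that direction when no such mixture exists.

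**Theorem 1 (Analyticity or Concentration).** Let Assumption 1 hold and let $\theta\in(0,1)$.

1. Suppose $\theta\notin\Theta(\mathcal T)$. For each $H_{\max}$ there are $c,C>0$ such that, for all $x\in\mathcal X$ and $0<H\le H_{\max}$, the function $(k,l)\mapsto V(x,Hk,Hl)$ extends holomorphically to the ball of radius $c$ about $(\theta,1-\theta)$ in $\mathbb C^2$, with modulus at most $C$.
2. Suppose $\theta\in\Theta(\mathcal T)$. There are $x_j\in\mathcal X$ and $H_j\downarrow0$ such that the law of $O_{H_j}/H_j$ under $\mathbb P_{x_j}$ converges to the point mass at $\theta$. Hence the conclusion of part 1 fails.

In particular, if $\partial\mathcal T$ is porous, then $\mathbb P_x(O_H\ge K)$ is real-analytic on all of $\{0<K<H\}$.

*Proof.* See Appendix B. ∎

No regularity of $\partial\mathcal X$ is needed. Part 2 concerns uniformity in $x$ and $H$. Example 1 shows that a mixing density can also produce a singularity for a single $x$ and $H$.

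### B. Smoothness for Degenerate Noise

**Intuition for Theorem 2.** Over a short time, a path that ends well inside the target has stayed there, so its weight is simply $e^{-pt}$. If the transition law is differentiable in time, this oscillation cancels. Paths that end near a boundary contribute little.

Let $\Sigma=\partial\mathcal T\cup\partial\mathcal X$, and let $\Sigma_\rho$ be its $\rho$-neighbourhood.

**Assumption 2.** For some bounded Lipschitz extension of the system, with transition semigroup $P_t$, there are $C,N\ge1$ such that
$$|P_th(x)-P_sh(x)|\le Cs^{-N}(t-s),\qquad \mathbb P_x(X_t\in\Sigma_\rho)\le Ct^{-N}\rho$$
for all $x\in\mathcal X$, $0<s\le t\le1$, $0<\rho\le1$ and Borel $h$ with $|h|\le1_{\mathcal X}$.

The *parabolic Hörmander condition* requires that the columns of $\sigma$, together with their iterated brackets with one another and with the Stratonovich drift, span $\mathbb R^n$.

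**Theorem 2 (Gevrey Regularity).** Under Assumption 2 there is $\gamma\in(0,1)$ such that, for every compact $\mathcal C\subset(0,\infty)^2$ and some $C$,
$$|\partial^\alpha_{k,l}V|\le C^{1+|\alpha|}\,\alpha!^{1/\gamma}\quad\text{on }\mathcal X\times\mathcal C,\ \text{for all }\alpha.$$
Assumption 2 holds if $f,\sigma$ are smooth, the parabolic Hörmander condition holds on $\overline{\mathcal X}$, and $\mathcal X,\mathcal T$ are semialgebraic.

*Proof.* See Appendix C. ∎

### C. Rational Barriers of Near-Optimal Degree

The proofs in [1] multiply a function of the state by one exponential in $O_t$ and $I_t$. We allow general dependence on these two quantities. Fix $0<K<H$, and put
$$\mathcal D=\overline{\mathcal X}\times[0,K]\times[0,H-K],\qquad \mathcal Av=\mathcal Lv-1_{\mathcal T}\,\partial_kv-1_{\mathcal X\setminus\mathcal T}\,\partial_lv .$$

**Definition 3.** Let $v$ be real and $C^2$ near $\mathcal D$. The following conditions are imposed on $\mathcal D$.

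- $v$ is an *upper barrier* if $v\ge0$, $\mathcal Av\le0$ for $x\in\mathcal X$, and $v(x,0,l)\ge1$ for $x\in\mathcal T$.
- $v$ is a *lower barrier* if $v\le1$, $\mathcal Av\ge0$ for $x\in\mathcal X$, $v\le0$ for $x\in\partial\mathcal X$, and $v(x,k,0)\le0$ for $x\in\overline{\mathcal X\setminus\mathcal T}$.

**Proposition 1 (Soundness).** If $v^-$ and $v^+$ are lower and upper barriers, then for all $x\in\mathcal X$,
$$v^-(x,K,H-K)\le\mathbb P_x(O_H\ge K)\le v^+(x,K,H-K).$$

*Proof.* Let
$$Z_t=(X_t,\,K-O_t,\,H-K-I_t),\qquad S=\tau\wedge\tau_K\wedge\inf\{t:I_t>H-K\}.$$
Then $S\le H$. If $O_H\ge K$, then $S=\tau_K$ and $X_S\in\mathcal T$. Otherwise either $X_S\in\partial\mathcal X$, or $I_S=H-K$ and $X_S\in\overline{\mathcal X\setminus\mathcal T}$. Thus $v^-(Z_S)\le1_{\{O_H\ge K\}}\le v^+(Z_S)$. Apply Dynkin's formula. ∎

Soundness needs no assumption on the noise and no knowledge of the constants in our estimates.

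**Assumption 3 (Regular Polynomial System).** The coefficients $f,\sigma$ are polynomial. The sets $\mathcal X=\{g_j>0\ \forall j\}$ and $\mathcal T=\{h_j\ge0\ \forall j\}$ are defined by finitely many polynomials. At each point of $\partial\mathcal X$ the vanishing $g_j$ have linearly independent gradients. The same holds for the vanishing $h_j$ at each point of $\mathcal T$.

Ellipsoids and boxes satisfy these conditions on the sets.

**Intuition for Theorem 3.** The function $V$ can be singular only on the boundaries of the two sets and at $k=0$ or $l=0$. We show that it is analytic in the logarithms of the distances to these faces. About $\log(1/\varepsilon)$ dyadic scales matter, and each needs degree slightly above $\log(1/\varepsilon)$.

**Theorem 3 (Barriers of Polylogarithmic Degree).** Let Assumptions 1 and 3 hold and let $s>1$. There are a constant $C$ and a finite list $\mathcal Y$ of polynomials with the following property. For every $\varepsilon\in(0,\frac12)$ there are upper and lower barriers
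$$v^\pm=\frac{P^\pm(x,k,l)}{\prod_{y\in\mathcal Y}\prod_{j=0}^J(1+4^jy^2)^D},$$
where the $P^\pm$ are polynomials and
$$J\le C\log\tfrac1\varepsilon,\qquad D\le C\log^s\tfrac1\varepsilon,\qquad \deg P^\pm\le C\log^{1+s}\tfrac1\varepsilon,$$
such that
$$(v^+-v^-)(x,K,H-K)\le\varepsilon\quad\text{for all }x\in\mathcal X .$$
The list $\mathcal Y$ depends only on the description of the sets. It consists of $k$, $l$, affine functions of $x$, and constant multiples of the $g_j$ and $h_j$.

*Proof.* See Appendix D. ∎

With the denominator fixed, the barrier conditions become polynomial inequalities that are linear in the coefficients of $P^\pm$. For a fixed system, synthesis is therefore a convex problem with polylogarithmically many unknowns.

**Intuition for Theorem 4.** For a tight barrier, $\mathcal Lv-\partial_kv$ nearly vanishes on one side of $\partial\mathcal T$, and $\mathcal Lv-\partial_lv$ nearly vanishes on the other. Their quotient must jump from very small to very large across a very short gap. A rational function of low degree cannot do so.

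**Theorem 4 (Degree Lower Bound).** Let $X$ be scalar Brownian motion, $\mathcal X=(-2,2)$, $\mathcal T=[0,1]$ and $0<K<H$. Let $v$ be an upper barrier that is a quotient of polynomials of degree at most $d$. If $\varepsilon$ is sufficiently small and
$$v(0,K,H-K)\le\mathbb P_0(O_H\ge K)+\varepsilon,$$
then $d\ge c\log^2(1/\varepsilon)$, where $c=c(H,K)>0$.

*Proof.* See Appendix E. ∎

## IV. Examples

**Example 1 (A mixing target).** Let $X=W$ start at $0$, let $\mathcal X=(-2,2)$, and let
$$\mathcal T=\{0\}\cup\{0<|x|\le1:\sin(e^{1/x^4})\ge0\}.$$
This target is compact and has countable boundary. Define $F$ by $F(0)=F'(0)=0$ and $F''=2\cdot1_{\mathcal T}-1$. The substitution $u=e^{1/x^4}$ and the alternating series bound give $|F|,|F'|\le Ce^{-1/r^4}$ on $[-r,r]$, for $r\le1$.

Until $W$ leaves $[-r,r]$, Itô's formula gives $O_t-t/2=F(W_t)-\int_0^tF'(W_s)\,dW_s$. The path stays in this interval up to time 1 with probability at least $e^{-\pi^2/(8r^2)}$. By Chebyshev's inequality,
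$$\mathbb P_0\big(|O_1-\tfrac12|\le e^{-1/(2r^4)}\big)\ge e^{-\pi^2/(8r^2)}-Ce^{-1/r^4}.$$
So $K\mapsto\mathbb P_0(O_1\ge K)$ is not Hölder continuous of any order at $K=\frac12$.

**Example 2 (Smooth but not analytic).** Let $dX^1=(1+(X^2)^2)\,dt$ and $dX^2=dW$, started at the origin. Take $\mathcal X=(-1,3)\times(-2,2)$, $\mathcal T=[1,2]\times[-1,1]$ and $H=3$. The double bracket of $\partial_2$ with the drift is $2\partial_1$, so Theorem 2 applies.

The first coordinate moves with speed at least 1, so $O_3\le1$. On the other hand, $O_3\ge\frac12$ when $\sup_{t\le2}|W_t|<1$. Thus $\mathbb P_0(O_3\ge K)$ vanishes on $(1,3)$ and is positive at $\frac12$. It is not analytic on $(0,3)$.

**Example 3 (Vanishing noise).** The first example of [1] is $dX=(15X^3-5X)\,dt+X\,dW$ on $(-1,1)$, with $\mathcal T=[-0.1,0.1]$. The origin is an equilibrium, and Hörmander's condition fails there.

Extend the coefficients smoothly so that they are constant near $\pm\infty$ and $\sigma$ vanishes only at $0$. On each half-line, the coordinate $\int dx/\sigma$ turns the process into Brownian motion with a $C_b^\infty$ drift. Gaussian estimates give $\|\partial_tP_t\|_{\infty\to\infty}\le C/t$ and, in that coordinate, a density at most $Ct^{-1/2}$ for $t\le1$. Since $0\notin\Sigma$, Assumption 2 holds and Theorem 2 applies.

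## V. Conclusion

For nondegenerate diffusions, fine-scale mixing of the target is the only obstruction to uniform analyticity of the constrained occupation-time law. For regular polynomial systems with such noise, the optimal worst-case degree of rational barriers is $\log^{2+o(1)}(1/\varepsilon)$.

The constants depend on the system, including its dimension. We have bounded the degree of the barriers but not the degree of SOS multipliers that would verify them. That bound, and the optimal barrier degree for degenerate noise, are not settled here.

## Appendix

### A. Proof of Lemma 2

Write $m=m_\xi$ and $\mu=\min(|\xi_1|,|\xi_2|)$.

**Step 1: Test functions.** We claim that there are $\delta,r_0,C>0$, independent of $\xi$, with the following property. Every cube $Q$ of side $r\le r_0$ supports a real Lipschitz function $\chi_Q$ such that
$$|\nabla\chi_Q|\le1/r,\qquad|\chi_Qm|\le C\mu,\qquad\int\chi_Qm\ge\delta\mu|Q|.\tag{2}$$
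The first bound implies $|\chi_Q|\le1$. We may assume $\mu>0$.

In case (b), take a ball $B\subset Q$ of radius $cr$ on which $m$ equals a constant $m_B$. Put $\chi_Q=(\mu/m_B)\,r^{-1}\operatorname{dist}(\cdot,\mathbb R^n\setminus B)$.

In case (a), $m=(\xi_1-\xi_2)g$ with $g=1_{\mathcal T}-\theta$, and $\mu=\min(\theta,1-\theta)|\xi_1-\xi_2|$. It suffices to find $\chi_Q$ with $|\nabla\chi_Q|\le1/r$ and $|\int\chi_Qg|\ge\delta|Q|$. Suppose that this fails for every $\delta,r_0$. Then there are cubes $Q_j$, with centres $x_j$ and sides $r_j\le1/j$, on which all such integrals are at most $|Q_j|/j$ in modulus.

Put $\epsilon_j=j^{-1/(n+2)}$. Given $\psi\in C_c^1$ with $|\nabla\psi|\le1$, the function $\epsilon_j\psi((\cdot-x_j)/(\epsilon_jr_j))$ is admissible for large $j$. Hence
$$\Big|\int\psi(y)\,g(x_j+\epsilon_jr_jy)\,dy\Big|\le\epsilon_j\to0 .$$
This gives $\theta\in\Theta(\mathcal T)$, a contradiction.

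**Step 2: Energy identities.** Give $H_0^1$ the norm $\|u\|_m^2=\|u\|_{H^1}^2+\int|m||u|^2$. Fix $u$, extended by zero outside $\mathcal X$. Let $U=\|u\|_m$, and let $F$ be the norm of $(A+im)u$ in the dual norm.

Test against $u$. The real part, and then the imaginary part, give
$$\|u\|_{H^1}^2\le CFU,\qquad\Big|\int m|u|^2\Big|\le CFU.\tag{3}$$
With the sign of the $\xi_j$ of larger modulus, $|m|\le\pm m+2\mu$. Therefore
$$U^2\le CFU+2\mu\|u\|_2^2.\tag{4}$$
If $\mu\le r_0^{-2}$, then (3) and (4) already give $U\le CF$.

**Step 3: Large $\mu$.** Otherwise tile $\mathbb R^n$ by cubes of side $r=\mu^{-1/2}$ and put $\chi=\sum_Q\chi_Q$. The $L^1$ Poincaré inequality for $|u|^2$, together with (2), gives
$$\int_Q\chi m|u|^2\ge\delta\mu\int_Q|u|^2-C\mu r\int_Q|u||\nabla u| .$$
Since $\mu^{1/2}\|u\|_2\le U$, summing over the cubes yields
$$\delta\mu\|u\|_2^2\le\int\chi m|u|^2+C\|u\|_{H^1}U .$$
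For the same reason $\|\chi u\|_m\le CU$. Testing $(A+im)u$ against $\chi u$ therefore gives
$$\Big|\int\chi m|u|^2\Big|\le C(F+\|u\|_{H^1})U .$$
Combining these bounds with (3) and (4), we get $U^2\le CFU+C(FU)^{1/2}U$. Thus $U\le CF$.

**Step 4: Perturbation.** By Lax–Milgram, $A+im$ is invertible. We have shown that its inverse is uniformly bounded for $\|\cdot\|_m$ and the dual norm. For these norms, $A'-A+m_z-im$ has norm at most $2c_0$. A Neumann series finishes the proof, because $\|\cdot\|_{H^1}\le\|\cdot\|_m$.

The constant $c_0$ depends only on $n$, on $r_0$, and on the constants in (E1) and (2). ∎

### B. Proof of Theorem 1

**Step 1: Normalization.** For part 1, replace $X_t$ by $(X_{Ht}-x)/\sqrt H$ and rescale the sets accordingly. The bounds on the coefficients remain uniform for $H\le H_{\max}$. Property (2) persists, with $r_0/\sqrt{H_{\max}}$ in place of $r_0$. So it suffices to treat $x=0$ and $H=1$, with constants independent of $\mathcal X$.

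Let $\Lambda(y)=\exp(1-\sqrt{1+|y|^2})$ and $A=\Lambda(\omega-\mathcal L)\Lambda^{-1}$. This conjugation adds only bounded terms of lower order. Define
$$G(z)=\frac{[(A+m_z)^{-1}(\Lambda1_{\mathcal T})](0)}{\omega+z_2}$$
on the open set where the inverse exists and $z_2\ne-\omega$.

The solution $(A+m_z)^{-1}(\Lambda1_{\mathcal T})$ is holomorphic in $z$ with values in $H_0^1$. By (1) it is locally bounded in $C_b(\mathcal X)$, so $G$ is holomorphic. By (E3) and Lemma 1, $G(i\xi)$ is the Fourier transform of $e^{-\omega(k+l)}V(0,k,l)1_{\{k,l>0\}}$.

Since $\|\Lambda\|_2+\|\Lambda\|_\infty\le C$, estimate (1) also gives $|G(z)|\le C(1+|z|)^n$ wherever the inverse and $1/(\omega+z_2)$ are uniformly bounded.

**Step 2: The contour.** Let $w_0=(\theta,1-\theta)$. For a small $b>0$, put
$$\phi(\xi)=b\,\frac{w_0\cdot\xi}{|\xi|},\qquad\kappa(\xi)=(b|\xi|-|w_0\cdot\xi|)_+,$$
$$\Gamma_t(\xi)=ie^{it\phi(\xi)}\xi-t\kappa(\xi)(1,1),\qquad\Gamma_t(0)=0 .$$
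We check the two uniform bounds at $z=\Gamma_t(\xi)$.

- If $\kappa=0$, then $e^{-it\phi}(A+m_z)=e^{-it\phi}A+im_\xi$ is uniformly coercive for small $b$. Also $|\omega+z_2|\ge\omega\cos b$.
- If $\kappa>0$, put $\xi'=\xi-(w_0\cdot\xi)(1,1)$. Then $w_0\cdot\xi'=0$, $|z-i\xi'|\le4b|\xi|$, and $|\xi_j'|\ge\frac12\min(\theta,1-\theta)|\xi|$. For small $b$, Lemma 2(a) applies at $\xi'$.

**Step 3: Decay.** We have
$$\operatorname{Re}(w_0\cdot\Gamma_1(\xi))=-(w_0\cdot\xi)\sin\phi-\kappa\le-c|\xi| .$$
Indeed, both terms are nonpositive. The second gives the bound when $|w_0\cdot\xi|\le b|\xi|/2$, and the first gives it otherwise.

Hence $|e^{w\cdot\Gamma_1(\xi)}|\le e^{-c|\xi|/2}$ for $w$ in a fixed complex ball about $w_0$. The integral in Lemma 3 is holomorphic and uniformly bounded on that ball. This proves part 1.

**Step 4: Concentration.** For part 2, take $x_j,r_j$ from Definition 1 and set $H_j=r_j^2$. Since $\theta>0$, we have $\operatorname{dist}(x_j,\mathcal T)\to0$. So the $x_j$ eventually lie in a fixed compact subset of $\mathcal X$.

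Let $Y_t=(X_{H_jt}-x_j)/r_j$, with generator $\mathcal L_j$, and let $g_j=1_{\mathcal T}(x_j+r_j\cdot)-\theta$. On the ball $B$ of radius $\varrho\ge1$ about $0$, solve $\mathcal L_ju_j=g_j$ with zero boundary values.

The $u_j$ are bounded in $W^{2,r}(B)$ for every finite $r$, and hence are precompact in $C^1(\overline B)$. Every subsequential limit solves a homogeneous elliptic Dirichlet problem with constant coefficients. Therefore $u_j\to0$ in $C^1(\overline B)$.

By the Itô–Krylov formula, $\int_0^{1\wedge\tau_B}g_j(Y_t)\,dt\to0$ in $L^2$, where $\tau_B$ is the exit time from $B$. For large $j$ no killing occurs before $\tau_B$, and $\mathbb P(\tau_B\le1)\le C/\varrho^2$. Let $j\to\infty$ and then $\varrho\to\infty$. This gives $O_{H_j}/H_j\to\theta$ in probability.

The corresponding distribution functions are not equicontinuous at $\theta$, so the conclusion of part 1 fails. ∎

### C. Proof of Theorem 2

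**Step 1: Setup.** Let $p=1+i\xi_1$, $q=1+i\xi_2$, and
$$Q_th(x)=\mathbb E_x[e^{-pO_t-qI_t}h(X_t);\,t<\tau].$$
All norms in this proof are supremum norms on $\mathcal X$ or the induced operator norms. The operator $R=R(p,q)=\int_0^\infty Q_t\,dt$ satisfies $\|R\|\le1$ and
$$\|Rh-RQ_sh\|\le s\|h\|.\tag{5}$$

**Step 2: Decay of $R$.** Let $|h|\le1_{\mathcal T}$. Split $h=h_1+h_2$ with $h_2=h1_{\Sigma_\rho}$. By (5) and Assumption 2, $\|Rh_2\|\le s+Cs^{-N}\rho$. Taking $s=\rho^{1/(N+1)}$ gives $\|Rh_2\|\le C\rho^{1/(N+1)}$.

If $h_1(X_s)\ne0$ and the path has not met $\Sigma$, then it has stayed in $\mathcal T$ and its weight is $e^{-ps}$. If it has met $\Sigma$, it has afterwards travelled distance $\rho$ within time $s\le1$. That event has probability at most $Cs/\rho^2$. Thus, for small $\rho$,
$$\|Q_sh_1-e^{-ps}P_sh_1\|\le C\rho\qquad(\rho^3\le s\le2\rho^3).$$
Integration by parts and Assumption 2 give
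$$\Big\|\rho^{-3}\int_{\rho^3}^{2\rho^3}e^{-ps}P_sh_1\,ds\Big\|\le C\rho^{-3N-3}/|p| .$$

For large $|p|$, take $\rho=|p|^{-1/(3N+4)}$ and average (5) over $s$. This gives $\|Rh_1\|\le C\rho$. The same argument applies outside the target, with $q$ in place of $p$. So, with $\gamma=1/((N+1)(3N+4))$ and with indicators acting by multiplication,
$$\|R\circ1_{\mathcal T}\|\le C|p|^{-\gamma},\qquad\|R\circ1_{\mathcal X\setminus\mathcal T}\|\le C|q|^{-\gamma}.$$

**Step 3: Continuation.** The resolvent series $\sum_{j\ge0}(-R\,m_{z-i\xi})^jR$ therefore extends $R(1+z_1,1+z_2)$ to the polydisc
$$|z_j-i\xi_j|<2c\,|1+i\xi_j|^\gamma\qquad(j=1,2),$$
with norm at most 2, provided $c$ is small. If two such polydiscs meet, their intersection is convex and meets $i\mathbb R^2$. Hence the extensions agree. On all of them $|1+z_2|\ge\frac12$.

Apply Lemmas 1 and 3 to $e^{-(k+l)}V$ with
$$\Gamma_t(\xi)=i\xi-tc\,(|1+i\xi_1|^\gamma,|1+i\xi_2|^\gamma).$$
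For $(k,l)\in\mathcal C$, the integrand is $O(e^{-c|\xi|^\gamma})$, uniformly in $x$. Differentiation under the integral gives the stated bounds.

**Step 4: Hörmander systems.** The bracket condition holds on a neighbourhood of $\overline{\mathcal X}$. Add independent noise that vanishes near $\overline{\mathcal X}$ and is uniformly elliptic outside a compact subset of that neighbourhood. Cut off the original vector fields further out. The resulting $C_b^\infty$ system satisfies a uniform Hörmander condition.

By [21], its transition density satisfies $|\partial_y^\alpha p_t(x,y)|\le Ct^{-N}$ for $|\alpha|\le2$, $t\le1$ and $x,y$ in bounded sets. The forward equation gives the same bound for $\partial_tp_t$. Finally, $|\Sigma_\rho|\le C\rho$ by [22]. Assumption 2 follows. ∎

### D. Proof of Theorem 3

"Gevrey" here means that derivatives of order $\alpha$ are bounded by $C^{1+|\alpha|}\alpha!^s$. Gevrey cutoffs exist because $s>1$. We first prove an approximation lemma.

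**Lemma 4.** Let $B\ge1$ and $0<\eta<\frac12$. Let $G\in C_c^\infty((-B,B)^d)$ be real and satisfy
$$|\partial^\alpha G(t)|\le\eta^{-B}B^{|\alpha|}\alpha!^s\prod_{b=1}^d(|t_b|+\eta)^{-\alpha_b}\quad\text{for all }\alpha.\tag{6}$$
Put $J=\lceil\log_2(1/\eta)\rceil$ and $D=\lceil CJ^s\rceil$, with a suitable $C=C(B,d,s)$. Then $G$ is within $\eta$ in $C^2(\mathbb R^d)$ of a rational function with denominator $\prod_{b}\prod_{j=0}^J(1+4^jt_b^2)^D$ and a numerator of no larger degree.

*Proof.* Take a Gevrey function $\beta$ equal to 1 on $[-B,B]$ and supported in $[-2B,2B]$. Write
$$\beta(t)=\sum_{j=0}^{J-1}\big(\beta(2^jt)-\beta(2^{j+1}t)\big)+\beta(2^Jt).$$
On the support of the term with index $j$, including $j=J$, we have $|t|+\eta\ge2^{-j-1}$.

Using this partition in each variable splits $G$ into $(J+1)^d$ terms $G_{\mathbf j}(2^{j_1}t_1,\dots,2^{j_d}t_d)$. Each $G_{\mathbf j}$ is supported in $[-2B,2B]^d$ and satisfies $|\partial^\alpha G_{\mathbf j}|\le\eta^{-B}C^{1+|\alpha|}\alpha!^s$.

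Substitute $\tan(\varphi_b/2)$ for the $b$-th argument of $G_{\mathbf j}$. This gives a Gevrey function on the torus. Truncating its Fourier series at order $D$ in each variable causes a $C^2$ error of at most $C\eta^{-B}e^{-cD^{1/s}}$.

For $u=\tan(\varphi/2)$ we have $e^{i\varphi}=(1+iu)^2/(1+u^2)$. So the sum of the truncations has the required form. Undoing the substitutions costs a factor $C4^J$ in $C^2$. The total error is at most $C(J+1)^d4^J\eta^{-B}e^{-cD^{1/s}}\le\eta$. ∎

We may assume that $\varepsilon$ is small, and it suffices to obtain a gap $C\varepsilon$.

**Step 1: Representation of $V$.** The boundary $\partial\mathcal T$ is porous. Apply Lemmas 1, 2(b) and 3 with $A=\omega-\mathcal L$ and $\Gamma_t(\xi)=i\xi-tc_0(|\xi_1|,|\xi_2|)$. This gives
$$V(\cdot,k,l)=\frac{e^{\omega(k+l)}}{(2\pi i)^2}\int_{\Gamma_1}e^{z_1k+z_2l}\,\frac{(A+m_z)^{-1}1_{\mathcal T}}{\omega+z_2}\,dz_1\wedge dz_2 .\tag{7}$$
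By (1), the integral converges in $H_0^1\cap C_b$, also for nonzero complex $k,l$ with $|\arg k|,|\arg l|\le c_0/4$.

The contour is a product of two curves, and $\int e^{z_1k}dz_1=0$ on the first. Applying $\mathcal A$ under the integral therefore gives $\mathcal AV=0$. For $0<k,l\le H+2$, it follows from (1) and (7) that
$$|\partial_kV|+|\partial_lV|+|\mathcal LV|\le C(kl)^{-C}.$$

Assumption 3 gives $\mathcal X$ a uniform exterior ball condition, so $\mathbb E_x\tau\le C\operatorname{dist}(x,\partial\mathcal X)$. By (E3), $V\le C(kl)^{-C}\operatorname{dist}(x,\partial\mathcal X)$. The interior gradient estimate then shows that $V(\cdot,k,l)$ is Lipschitz on $\mathbb R^n$, with constant $C(kl)^{-C}$.

**Step 2: Weighted analytic estimates.** At a point of $\overline{\mathcal X}$, take the vanishing $g_j$ if the point lies in $\partial\mathcal X$, and the vanishing $h_j$ if it lies in $\mathcal T$. Complete them to local coordinates by affine functions vanishing at the point.

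After scaling, we obtain a polynomial chart $y:U\to(-4,4)^n$. In this chart, membership in $\mathcal T$ depends only on the signs of the $y_j$, and $\mathcal X$ is given by $y_j>0$ for a possibly empty set of indices. Choose finitely many charts $y^\nu$ such that the sets $U_\nu'=\{x\in U_\nu:\max_j|y_j^\nu(x)|<1\}$ cover $\overline{\mathcal X}$.

In one chart, take $\psi\in C_c^\infty((-4,4)^n)$ equal to 1 on $[-3,3]^n$. Put
$$\Phi_\lambda(y)=y+\psi(y)(\lambda_1y_1,\dots,\lambda_ny_n),$$
extended by the identity. For small real $\lambda$, this is a diffeomorphism that preserves $\mathcal X$ and $\mathcal T$. Hence $V(\Phi_\lambda(\cdot),k,l)$ is given by (7) with $A$ replaced by
$$A_\lambda u=\big(A(u\circ\Phi_\lambda^{-1})\big)\circ\Phi_\lambda .$$

The coefficients of $A_\lambda$ are built from analytic functions evaluated at $\Phi_\lambda$, from $(\nabla\Phi_\lambda)^{-1}$, and from $\nabla^2\Phi_\lambda$. They extend holomorphically to small complex $\lambda$, with values in $C^1$. Thus $A_\lambda:H_0^1\to H^{-1}$ is holomorphic in $\lambda$, and $\|A_\lambda-A\|\le C|\lambda|$.

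By Lemma 2(b), the modified formula (7) is holomorphic in $(\lambda,k,l)$, for $\lambda$ in a fixed complex ball and $k,l$ in the sectors above. Its $L^2$ norm is at most $C/|kl|$ for bounded $k,l$.

On $(-3,3)^n$ we have $\partial_\lambda^\alpha(V\circ\Phi_\lambda)|_{\lambda=0}=y^\alpha\partial_y^\alpha V$ as distributions. Writing $\zeta=(y,k,l)$, Cauchy's estimates give
$$\|\zeta^\alpha\partial_\zeta^\alpha V(\cdot,k,l)\|_{L^2((-3,3)^n)}\le\frac{C^{1+|\alpha|}\alpha!}{kl}\qquad(0<k,l\le H+2).\tag{8}$$

**Step 3: Shifting $k$ and $l$.** Let $E$ be $\mathcal T$ or its complement, and let $x\in\overline E\cap\mathcal X$. The charts show that, for small $r$, the set $E\cap B(x,r)$ contains a ball of radius $cr$.

By the uniformly elliptic support theorem [20] and scaling, the following holds from any starting point in $\overline B(x,r)$. With probability at least $c$, the unkilled process spends time $cr^2$ in that ball before leaving $B(x,2r)$.

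Apply the strong Markov property at the exit times for the radii $2^{-j}\varepsilon$, $1\le j\le C\log(1/\varepsilon)$. For some $\delta=\varepsilon^C\le\varepsilon$, the process spends more than $\delta$ in $E$ before leaving $B(x,\varepsilon)$, except with probability $\varepsilon$. That exit time has mean $O(\varepsilon^2)$. Consequently
$$\mathbb P_x(O_\varepsilon\le\delta)\le C\varepsilon\quad(x\in\mathcal T),\qquad\mathbb P_x(I_\varepsilon\le\delta)\le C\varepsilon\quad(x\in\mathcal X\cap\overline{\mathcal X\setminus\mathcal T}).$$

Define
$$V^+(x,k,l)=V(x,k+\delta,l+\varepsilon),\qquad V^-(x,k,l)=V(x,k+\varepsilon,l+\delta).$$
They solve $\mathcal AV^\pm=0$, and they satisfy the other conditions for upper and lower barriers, respectively, up to an error $C\varepsilon$. By Step 1 they differ from $V$ at $(x,K,H-K)$ by at most $C\varepsilon$, uniformly in $x$.

**Step 4: Smoothing.** Write $\bar V$ for $V^+$ or $V^-$. Below, $M\ge1/\delta$ is a fixed power of $1/\varepsilon$. It may be enlarged finitely often, but it does not depend on the small parameters $\eta$ and $\rho$. By Step 1, $\mathcal L\bar V$ and all first derivatives of $\bar V$ are bounded by $M$.

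Let $\varrho$ be a product Gevrey probability density supported in $(1,2)^n$. In chart $\nu$, set
$$\bar V_\nu(y,k,l)=\int\bar V(y+\eta w,k,l)\,\varrho(w)\,dw .$$
At points of $\overline{\mathcal X}$, this average uses only points of $\mathcal X$. Take a Gevrey partition of unity $\chi_\nu\in C_c^\infty(U_\nu')$ near $\overline{\mathcal X}$, and put
$$\widetilde V=\sum_\nu\chi_\nu(x)\,\bar V_\nu(y^\nu(x),k,l).$$
Then $|\widetilde V-\bar V|\le M\eta$.

Moreover, $|\mathcal A\widetilde V|\le M$ for $x\in\mathcal X$. Only the second-order term needs checking. If $\tilde a$ is the diffusion matrix in the chart, then $\operatorname{Tr}(\tilde a\nabla^2\bar V_\nu)$ is the average of the bounded function $\operatorname{Tr}(\tilde a\nabla^2\bar V)$ plus
$$\int\operatorname{Tr}\big[(\tilde a(y)-\tilde a(y+\eta w))\nabla^2\bar V(y+\eta w)\big]\varrho(w)\,dw .$$
One integration by parts in $w$ bounds this integral by $C\|\nabla\bar V\|_\infty$.

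Let $\mathcal N=\bigcup_{\nu,j}\{x\in U_\nu':|y_j^\nu(x)|\le\rho\}$. Near a point of $U'_\nu\setminus\mathcal N$, use (8) and Sobolev's inequality. They bound all derivatives of $\bar V$ up to order three by $M\rho^{-C_1}$ on the chart cube of half-side $\rho/2$, for some $C_1\ge1$. Choose $\eta=\rho^{C_1+1}$. Since $\mathcal A\bar V=0$, we obtain
$$|\mathcal A\widetilde V|\le M1_{\mathcal N}+M\rho .\tag{9}$$

**Step 5: Correcting the residual.** Put
$$\varphi(x)=C\sum_{\nu,j}\rho\sqrt{\rho^2+y_j^\nu(x)^2}.$$
The function $t\mapsto\rho\sqrt{\rho^2+t^2}$ is convex and has slope at most $\rho$ in modulus. Its second derivative is at least $2^{-3/2}$ for $|t|\le\rho$. Also $|\nabla y_j^\nu|\ge c$ on $U_\nu'$. By ellipticity, a suitable constant in $\varphi$ gives
$$|\varphi|\le C\rho,\qquad\mathcal L\varphi\ge1_{\mathcal N}-C\rho\quad\text{on }\overline{\mathcal X}.$$

Now fix $\rho=\varepsilon/M$, and define
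$$v_0^\pm=\widetilde V^\pm\mp M\varphi\pm C_2\varepsilon(1+k+l).$$
Note that $\mathcal A(1+k+l)=-1$. By (9) and Step 3, for large $C_2$ these functions satisfy every barrier inequality with margin $\varepsilon$. Their gap at $(x,K,H-K)$ is $O(\varepsilon)$. Also $\eta\le\varepsilon^2$ and $\log(1/\eta)=O(\log(1/\varepsilon))$.

**Step 6: Rational approximation.** Treat $x,y,k,l$ as independent variables. Multiply $\chi_\nu(x)\bar V_\nu(y,k,l)$ by the following Gevrey cutoffs:

- in $y$, one that equals 1 on $[-1,1]^n$ and is supported in $(-2,2)^n$;
- in each of $k$ and $l$, one that equals 1 on $[0,H]$, is supported in $(-\eta/2,H+1)$, and varies on scale $\eta$ at the left end and on scale 1 at the right end.

The product satisfies (6), with $B$ independent of $\varepsilon$. To see this, distribute the derivatives of $\bar V_\nu$ as follows. If $|y_j|\le4\eta$, put the $y_j$-derivatives on $\varrho$. If $|y_j|>4\eta$, put them on $\bar V$, and use $|y_j+\eta w_j|\ge(|y_j|+\eta)/3$. The shifted values of $k$ and $l$ are at least $(|k|+\eta)/3$ and $(|l|+\eta)/3$, because $\eta\le\delta$. Then (8) and the Cauchy–Schwarz inequality give (6), with prefactor at most $C\eta^{-2-n/2}$.

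After a fixed cutoff, $t\mapsto M\rho\sqrt{\rho^2+t^2}$ also satisfies (6). This follows from Cauchy's estimate on discs of radius $(|t|+\rho)/2$.

Apply Lemma 4 to these finitely many functions and substitute the polynomials $y^\nu(x)$. We obtain rational functions $v^\pm$ within $C\eta\le C\varepsilon^2$ of $v_0^\pm$ in $C^2$ on $\mathcal D$. By the margin in Step 5, they are barriers. They have the stated form, with $\mathcal Y$ listing $x_1,\dots,x_n,k,l$ and all the $y_j^\nu$. Their degree is $O(JD)=O(\log^{1+s}(1/\varepsilon))$. ∎

### E. Proof of Theorem 4

**Step 1: A region visited with positive density.** Consider the measure
$$\Pi(E)=\mathbb E_0\int_0^\tau1_E(X_t,O_t,I_t)\,dt .$$
For bounded $h$, the Laplace transform of $h(x)\Pi$ in the last two variables is $R(p,q)h(0)$.

In dimension one, evaluation at $0$ belongs to $H^{-1}$. Hence $[(A+m_z)^{-1}h](0)=\int hG_z$, where $G_z\in H_0^1$ is obtained by applying the transposed inverse to that functional. By Lemma 2(b), $G_z$ is holomorphic near the contours used for (7) and bounded on them, with values in $H_0^1\subset C_b$. By Lemma 3, $\Pi$ has a continuous density on $\mathcal X\times(0,\infty)^2$ that is analytic in the last two variables.

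This density is not identically zero at $x=0$. Otherwise the occupation formula and Fatou's lemma would show that Brownian local time at $0$ does not grow while $O_t,I_t>0$ and $t<\tau$. But almost surely the local time, $O_t$ and $I_t$ are all positive for every $t>0$.

By (7), the function $\partial_lV-\partial_kV$ is continuous, and it is analytic in $(k,l)$. Both of its terms are nonnegative. It is not identically zero at $x=0$, since $V(0,k,l)$ tends to 1 as $k\downarrow0$ and to 0 as $l\downarrow0$.

By analyticity, there is therefore a box $\mathcal B=(-b,b)\times\mathcal S$ in the interior of $\mathcal D$, with $b<1$, on which:

- the occupation measure of $(Z_t)_{t<S}$ from Proposition 1 has density at least $c_1>0$;
- $\partial_lV-\partial_kV\ge2c_1$.

We take $\mathcal S$ to be a square with one side parallel to $(-1,1)$.

**Step 2: A tight barrier is nearly exact.** Dynkin's formula gives $\mathbb E_0\int_0^S(-\mathcal Av)(Z_t)\,dt\le\varepsilon$. Next, the process
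$$v(Z_{t\wedge S})-\mathbb P_0(O_H\ge K\mid\mathcal F_{t\wedge S})$$
is a nonnegative supermartingale with initial value at most $\varepsilon$. On $\{t<S\}$ it equals $(v-V)(Z_t)$. Since $S\le H$, it follows that
$$\int_{\mathcal B}\big(|\mathcal Av|+|v-V|\big)\le C\varepsilon.\tag{10}$$

**Step 3: A good line.** We may assume $1\le d\le\log^2(1/\varepsilon)$. Put $\Delta=\partial_lv-\partial_kv$. Call a point of $\mathcal B$ *good* if $|\mathcal Av|\le\sqrt\varepsilon$ and $\Delta\ge c_1$.

On each segment parallel to $(0,-1,1)$, the set $\{\Delta<c_1\}$ is a union of $O(d)$ intervals. On such an interval, $V-v$ increases at a rate bounded below. If the interval has length $\ell$, the integral of $|v-V|$ over it is therefore at least $c\ell^2$. By the Cauchy–Schwarz inequality and (10), the set $\{\Delta<c_1\}$ has volume at most $C\sqrt{d\varepsilon}$.

By (10) again, $\{|\mathcal Av|>\sqrt\varepsilon\}$ has volume at most $C\sqrt\varepsilon$. So for small $\varepsilon$ we can fix $(k,l)\in\mathcal S$ such that $(x,k,l)$ is good for all $x\in(-b,b)$ outside a set of length $\varepsilon^{1/3}$.

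**Step 4: Newman's integral.** On this line consider
$$r(x)=\frac{\mathcal Lv-\partial_kv}{\mathcal Lv-\partial_lv}.$$
The numerator minus the denominator is $\Delta$. At a good $x>0$, the numerator has modulus at most $\sqrt\varepsilon$, and so the denominator has modulus at least $c_1/2$. At a good $x<0$ the roles are reversed.

Thus $r$ is a nonzero rational function with $O(d)$ zeros and poles. It satisfies $|r(x)/r(-x)|\le C\varepsilon$ for all $x\in(0,b)$ outside a set of length $\varepsilon^{1/3}$. Since $1/x$ is decreasing,
$$\int_0^\infty\left|\log\left|\frac{r(x)}{r(-x)}\right|\right|\frac{dx}x\ge\log\frac1{C\varepsilon}\cdot\log\frac b{\varepsilon^{1/3}} .$$

On the other hand, for every $w\in\mathbb C$,
$$\int_0^\infty\left|\log\left|\frac{x-w}{x+w}\right|\right|\frac{dx}x\le\int_0^\infty\log\left|\frac{x+|w|}{x-|w|}\right|\frac{dx}x\le\frac{\pi^2}2 .$$
Factoring $r$ shows that the first integral is at most $Cd$. Hence $d\ge c\log^2(1/\varepsilon)$. ∎
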